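# Game Metrics and Borel Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent stochastic game, two players repeatedly pick moves at the same time, and each pair of moves fixes the distribution of the next state. De Alfaro, Majumdar, Raman and Stoelinga proved that, on finite games, their simulation and bisimulation metrics equal the largest difference in value of a formula of the quantitative μ-calculus.

We determine what these metrics say about arbitrary $[0,1]$-valued Borel payoffs of the observed trace, in games with countably many states and finitely many moves per state. For each payoff we characterize the exact worst-case difference in value between states within a given distance. The same worst case arises on countable Markov chains, and on finite ones if the payoff is continuous. The metrics bound the value of a payoff in all games if and only if the payoff satisfies one pathwise inequality involving a randomized stopping rule. With Boolean observations, every Borel payoff does.

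The logical characterization therefore extends to the μ-calculus with modalities for these payoffs, and it fails if any other Borel payoff is added. The kernels of the metrics preserve all Borel payoffs.

## 1. Introduction

A concurrent stochastic game [Sha53] proceeds in infinitely many rounds. In each round two players choose moves, possibly at random and without seeing each other's choice, and the next state is drawn from a distribution that depends on both moves. States carry observations with values in $[0,1]$. A goal assigns a payoff to each infinite trace of observations, and its value is the expected payoff that a player can secure.

A behavioural metric should tell us how much value can be lost when one state is replaced by another. Building on metrics for Markov processes such as those of [DGJP04], de Alfaro, Majumdar, Raman and Stoelinga [dAMRS08] defined a simulation metric $[\preceq_1]$ and a bisimulation metric $[\simeq_g]$ for finite concurrent games. Their main theorem is the logical characterization

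$$[s\preceq_1 t]=\sup_{\varphi\in q\mu_1^+}\bigl(\varphi(s)-\varphi(t)\bigr),\qquad [s\simeq_g t]=\sup_{\varphi\in q\mu}\bigl|\varphi(s)-\varphi(t)\bigr|. \tag{1}$$

Here $q\mu$ is the quantitative μ-calculus and $q\mu_1^+$ is its positive player 1 fragment. This covers ω-regular goals [dAM04]. Chatterjee, de Alfaro, Majumdar and Raman [CdAMR10] extended the bound to discounted and long-run average rewards. We know of no more general result for concurrent games.

For systems with discrete labels and at most one player, bounds on linear-time properties are obtained by coupling the runs from the two states; see [CvBW12] for Markov chains and [BBL+21] for probabilistic automata. This method is unavailable for concurrent games. As [dAMRS08] shows, two states can be at distance 0 although a player cannot reproduce at one the successor distributions available at the other.

We settle the question for all $[0,1]$-valued Borel payoffs, over games with countably many states and finitely many moves per state. Consider an observer who reads two traces side by side, stops at a possibly random or infinite time, and collects the current distance between the observations. Call a payoff *dominated* if some such observer collects, on average over its own randomization, at least the difference in payoff on every pair of traces. We prove that (1) remains true when $q\mu$ is extended with modalities for all dominated payoffs, nested with each other and with fixpoints. We also prove that (1) fails on a countable Markov chain as soon as any other Borel payoff is added (Theorem 3.11). Every Borel payoff over Boolean observations is dominated.

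For payoffs that are not dominated, the metrics still give information, and we determine how much. For each payoff, the worst-case difference in value between states at distance at most $r$ is the solution of an optimal stopping problem involving no players. It is the same for concurrent games as for countable Markov chains (Theorem 3.6). For payoffs that are nonexpansive in the supremum norm, the sharp bound is $r(1+\ln(1/r))$, the function in the prophet inequality of Hill and Kertz [HK83]. At distance 0, all Borel payoffs are preserved (Theorem 3.13).

The proof starts from Martin's determinacy argument for Blackwell games [Mar98], which certifies a value by a function on histories that refers only to one-step values. We show how to move such a certificate from one state to another, paying for the move with the weights of a stopping rule. Some regularity of the payoff is needed: under the continuum hypothesis, a four-state game has bisimilar states with values 1 and 0 for a universally measurable goal (Theorem 4.1).

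## 2. Games and Goals

A *valuation* on a set $S$ is a map $S\to[0,1]$. A *metric* is a map $d:S^2\to[0,1]$ with $d(s,s)=0$ that satisfies the triangle inequality; it need not be symmetric. We write $C(d)$ for the set of valuations $k$ with $k(s)-k(t)\le d(s,t)$ for all $s,t$. This set is closed under arbitrary pointwise suprema and infima. The maximum-norm distance on $[0,1]^m$ is denoted by $\rho$.

### 2.1. Game Structures

Let $\mathcal V$ be a finite set of observation variables. A *game structure* consists of:

- a finite or countable set $S$ of states;
- an observation map $\mathrm{obs}:S\to[0,1]^{\mathcal V}$;
- finite nonempty sets of moves $\Gamma_1(s),\Gamma_2(s)$ at each state $s$;
- a distribution $\delta(s,\gamma_1,\gamma_2)$ on $S$ for each state and pair of moves.

It is a *Markov chain* if all move sets are singletons. We put $p(s,t)=\rho(\mathrm{obs}(s),\mathrm{obs}(t))$.

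**Predecessor operators.** For bounded $k:S\to\mathbb R$, let $\mathrm{Pre}_i(k)(s)$ be the value of the matrix game with entries $\sum_u\delta(s,\gamma_1,\gamma_2)(u)k(u)$ in which player $i$ maximizes. Both players have optimal mixed moves. The operator $\mathrm{Pre}_i$ is monotone and commutes with $k\mapsto a+bk$ for $b\ge0$. By the minimax theorem, $\mathrm{Pre}_2(k)=1-\mathrm{Pre}_1(1-k)$.

**Strategies and values.** A *play* is any element of $S^\omega$ and a *history* is any element of $S^+$; we do not require their transitions to have positive probability. A *strategy* assigns to each history a mixed move at its last state. For Borel $F:S^\omega\to[0,1]$, let

$$\mathrm{val}_1(F)(s)=\sup_\sigma\inf_\tau \mathbb E_s^{\sigma,\tau}[F],$$

where $\sigma$ and $\tau$ range over the strategies of players 1 and 2. We define $\mathrm{val}_2$ by exchanging the players.

### 2.2. Quantitative μ-calculus and Game Metrics

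The formulas of $q\mu$ are

$$\varphi::=c\mid v\mid X\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\varphi\oplus c\mid\varphi\ominus c\mid \mathrm{pre}_i(\varphi)\mid\mu X.\varphi\mid\nu X.\varphi,$$

with $c\in[0,1]$ and $v\in\mathcal V$. A bound variable must occur under an even number of negations within its binder. Formulas denote valuations. Negation is $1-\varphi$, the connectives $\vee,\wedge$ are maximum and minimum, $\oplus,\ominus$ are addition and subtraction truncated to $[0,1]$, and $\mathrm{pre}_i$ is $\mathrm{Pre}_i$. The binders denote least and greatest fixpoints. The fragment $q\mu_1^+$ omits $\mathrm{pre}_2$ and negates only observation variables. Suprema over a logic range over its closed formulas.

In [dAMRS08], $[\preceq_1]$ is the least fixpoint of

$$H(d)(s,t)=\max\Bigl\{p(s,t),\ \sup_{k\in C(d)}\bigl(\mathrm{Pre}_1(k)(s)-\mathrm{Pre}_1(k)(t)\bigr)\Bigr\},$$

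and $[\simeq_g]$ is the least fixpoint of the symmetrization of $H$. We use the same definitions for countable $S$.

Call a metric $d$ *stable* if $\mathrm{Pre}_1$ maps $C(d)$ into itself. By the Knaster–Tarski theorem, $[\preceq_1]$ is the least stable metric above $p$, and $[\simeq_g]$ is the least symmetric one. In particular $[\preceq_1]\le[\simeq_g]$. If $d$ is symmetric, then $C(d)$ is closed under $k\mapsto1-k$, so stability does not depend on the player.

### 2.3. Borel Payoffs

An *alphabet* is a nonempty Borel set $A\subseteq[0,1]^m$. A *payoff* over $A$ is a Borel map $f:A^\omega\to[0,1]$. A labelling $\ell:S\to A$, applied letter by letter, turns $f$ into a Borel function $f\circ\ell$ on plays. A game structure is *over $A$* if $\mathrm{obs}$ takes values in $A$. We then write $\mathrm{val}_1(f)$ for $\mathrm{val}_1(f\circ\mathrm{obs})$.

**Stopping rules.** We identify a pair of sequences with a sequence of pairs. A *rule* on a set $B$ is a map $\alpha:(B\times B)^+\to[0,1]$ such that, for all $x,y\in B^\omega$, the weights

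$$\alpha_n=\alpha\bigl((x_0,y_0)\cdots(x_n,y_n)\bigr),\qquad n\ge0,$$

have sum at most 1. No measurability is required. Put $\alpha_\infty=1-\sum_n\alpha_n$. For $e:B^2\to[0,1]$, define

$$e_\alpha(x,y)=\sum_{n\ge0}\alpha_n\,e(x_n,y_n)+\alpha_\infty\limsup_n e(x_n,y_n).$$

Any map $S^2\to A^2$ pulls a rule on $A$ back to a rule on $S$.

**Definition 2.1.** A payoff $f$ over $A$ is *dominated* if there is a rule $\alpha$ on $A$ such that $f(x)-f(y)\le\rho_\alpha(x,y)$ for all $x,y\in A^\omega$.

**Example 2.2.** The following payoffs are dominated.

1. Every payoff over $\{0,1\}^m$: stop at the first position where the traces differ.
2. Discounted sums $(1-\lambda)\sum_n\lambda^nx_n$: take $\alpha_n=(1-\lambda)\lambda^n$.
3. Every shift-invariant payoff with $|f(x)-f(y)|\le\sup_n\rho(x_n,y_n)$: take $\alpha_\infty=1$. This includes upper and lower limits, pathwise long-run averages, and maxima and minima of these.
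4. The product of a payoff as in item 3 with any payoff of additional Boolean coordinates: stop only when the Boolean coordinates first differ. Mean-payoff parity goals are of this form.

**The extended calculus.** Some observation variables may be declared Boolean, in which case they take only the values 0 and 1. A *modality* is a payoff $f$ over $\{0,1\}^l\times[0,1]^{m-l}$. A position $j>l$ is *monotone* if raising the $j$-th coordinates of a trace never decreases $f$.

For a set $\mathcal F$ of modalities, $q\mu[\mathcal F]$ extends $q\mu$ with the formulas

$$\langle i\rangle f(\varphi_1,\dots,\varphi_m),\qquad f\in\mathcal F,\ i\in\{1,2\}.$$

Here $\varphi_1,\dots,\varphi_l$ are Boolean observation variables, and arguments in non-monotone positions are closed. The formula denotes $\mathrm{val}_i(f\circ\ell)$, where $\ell(u)=(\varphi_1(u),\dots,\varphi_m(u))$. Bodies of binders remain monotone in the bound variable, so all fixpoints exist. The fragment $q\mu_1^+[\mathcal F]$ omits $\mathrm{pre}_2$ and $\langle2\rangle$, and allows only observation variables under negations and in non-monotone positions.

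## 3. Metrics

We first study Markov chains, which supply the lower bounds and explain the role of stopping rules. We then prove matching upper bounds for concurrent games.

### 3.1. Borel Payoffs on Markov Chains

Fix a payoff $f$ over $A$. A *test* is a finitely supported distribution $P$ on $A^\omega\times A^\omega$ such that all pairs in its support begin with the same pair of letters, called the *root*. Define

$$\mathrm{gain}(P)=\mathbb E_P[f(x)-f(y)],\qquad \mathrm{stop}(P)=\sup_\alpha\mathbb E_P[\rho_\alpha(x,y)],$$

$$\Omega_f(r)=\sup\{\mathrm{gain}(P): P\text{ is a test with }\mathrm{stop}(P)\le r\}.$$

**Lemma 3.1.** *For every test $P$ there is a Markov chain over $A$ with states $s,t$ such that*

$$[s\simeq_g t]\le\mathrm{stop}(P),\qquad \mathrm{val}_1(f)(s)-\mathrm{val}_1(f)(t)=\mathrm{gain}(P).$$

*If all pairs in the support of $P$ are eventually constant, the chain can be taken finite.*

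*Proof.* The states are the pairs $(h,j)$, where $h\in(A\times A)^+$ is a prefix of positive probability and $j\in\{1,2\}$. The observation at $(h,j)$ is the $j$-th component of the last letter of $h$. For each one-letter extension $h'$ of $h$, the chain moves from $(h,j)$ to $(h',j)$ with probability $P(h'\mid h)$.

Let $o$ be the root, $s=(o,1)$ and $t=(o,2)$. The traces from $s$ and $t$ are distributed as the two marginals of $P$, which gives the equality.

Let $U(h)$ be the supremum of $\mathbb E_P[\rho_\alpha\mid h]$ over rules that vanish on the proper prefixes of $h$. Thus $U(o)=\mathrm{stop}(P)$. A rule may stop at $h$, or it may continue with a separate rule after each $h'$. Hence

$$U(h)\ge p((h,1),(h,2)),\qquad U(h)\ge\sum_{h'}P(h'\mid h)U(h').$$

Let $d$ be the symmetric metric with distance $U(h)$ between $(h,1)$ and $(h,2)$, and distance 1 between states with different prefixes. The first inequality gives $d\ge p$, and the second shows that $d$ is stable. So $[\simeq_g]\le d$.

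If all pairs are constant from position $N$ on, keep only the prefixes that end at positions up to $N$, and make the states at position $N$ absorbing. The trace distributions are unchanged, and $d$ is still stable. ∎

The next lemma turns an inequality for all tests into a pathwise inequality.

**Lemma 3.2.** *Let $a\in\mathbb R$, $b\ge0$ and $o\in A^2$. Suppose that $\mathrm{gain}(P)\le a+b\,\mathrm{stop}(P)$ for all tests with root $o$. Then there is a rule $\alpha$ such that $f(x)-f(y)\le a+b\rho_\alpha(x,y)$ whenever $(x_0,y_0)=o$.*

*Proof.* The rules form a closed convex subset of $[0,1]^{(A\times A)^+}$, which is compact in the product topology. Fix $(x,y)$ and write $\rho_n=\rho(x_n,y_n)$. Then $\rho_\alpha(x,y)$ is the decreasing limit, as $N\to\infty$, of

$$\sum_{n<N}\alpha_n\rho_n+\Bigl(1-\sum_{n<N}\alpha_n\Bigr)\sup_{n\ge N}\rho_n .$$

These expressions are continuous and affine in $\alpha$. So $\rho_\alpha(x,y)$ is upper semicontinuous and affine in $\alpha$, and the rules that satisfy the required inequality at $(x,y)$ form a closed set.

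By compactness, it suffices to satisfy the inequality on a finite set $Z$ of pairs with root $o$. For distributions $P$ on $Z$, put

$$\Phi(\alpha,P)=a+b\,\mathbb E_P[\rho_\alpha]-\mathrm{gain}(P).$$

Both arguments range over compact convex sets. The function $\Phi$ is affine in each argument, upper semicontinuous in $\alpha$, and continuous in $P$. Sion's minimax theorem [Sio58] and the hypothesis give

$$\sup_\alpha\inf_P\Phi=\inf_P\sup_\alpha\Phi\ge0.$$

The supremum on the left is attained, by upper semicontinuity. A maximizing rule satisfies the inequality on $Z$. ∎

### 3.2. Borel Payoffs on Concurrent Games

Stability constrains $\mathrm{Pre}_1$ only on $C(d)$. The following lemma extracts a bound for arbitrary valuations.

**Lemma 3.3.** *Let $d$ be stable, $k$ a valuation and $\beta\ge0$. Define $k^\beta(w)=\sup_u\bigl(k(u)-\beta d(u,w)\bigr)$. Then, for all states $s,t$,*

$$\mathrm{Pre}_1(k^\beta)(t)\ge\mathrm{Pre}_1(k)(s)-\beta d(s,t).$$

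*Proof.* We have $k\le k^\beta\le1$. If $\beta=0$, then $k^\beta$ is constant and the claim follows. Otherwise, the triangle inequality gives $k^\beta(w)-k^\beta(w')\le\beta d(w,w')$. Since $d\le1$, the function $(k^\beta-\inf k^\beta)/\beta$ belongs to $C(d)$. Monotonicity and stability now give

$$\mathrm{Pre}_1(k)(s)\le\mathrm{Pre}_1(k^\beta)(s)\le\mathrm{Pre}_1(k^\beta)(t)+\beta d(s,t).\qquad∎$$

The next lemma and its proof are due to Martin [Mar98]; see [MS98, FS22] for stochastic games. We include the argument because we need (3) on every play, including plays that no pair of strategies can produce.

**Lemma 3.4.** *Let $F:S^\omega\to[0,1]$ be Borel, $s\in S$ and $\varepsilon>0$. There is a map $D$ from the histories starting at $s$ to $[0,1]$ such that $D(s)\ge\mathrm{val}_1(F)(s)-\varepsilon$ and, for every play $x$ starting at $s$ and every $n$,*

$$D(x_0\cdots x_n)\le\mathrm{Pre}_1\bigl(u\mapsto D(x_0\cdots x_nu)\bigr)(x_n), \tag{2}$$

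$$\limsup_j D(x_0\cdots x_j)\le F(x). \tag{3}$$

*Proof.* If the value is 0, take $D=0$. Otherwise fix $c_0$ with $0<c_0<\mathrm{val}_1(F)(s)$ and within $\varepsilon$ of the value.

Consider the following game of perfect information, starting from $x_0=s$. In round $n$, player I chooses a valuation $k_n$ with $\mathrm{Pre}_1(k_n)(x_n)\ge c_n$. Player II then chooses a state $x_{n+1}$ with $c_{n+1}:=k_n(x_{n+1})>0$. Both players always have a legal move. Player I wins if $\limsup_n c_n\le F(x)$. This condition is Borel in the product of the discrete topologies on the moves. Borel games on trees over arbitrary sets are determined [Mar75; Kec95, Theorem 20.5], so one of the players has a winning strategy.

Suppose I has one. Let $D(x_0\cdots x_n)$ be the number $c_n$ that results when II plays $x_1,\dots,x_n$ against it, or 0 if one of these moves is illegal. After a legal history we have $D(x_0\cdots x_nu)=k_n(u)$ for all $u$. Both (2) and (3) follow.

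Suppose instead that II has a winning strategy, and fix $\eta>0$. We build a strategy for player 2 in the stochastic game. It maintains a position of the auxiliary game that is consistent with II's strategy and has the same states as the actual history. At such a position, in round $n$, put

$$g(u)=\inf\{k(u): k\text{ is legal and II answers }k\text{ by }u\},\qquad\inf\emptyset=1.$$

Then $\mathrm{Pre}_1(g)(x_n)\le c_n$. Indeed, otherwise $k=\max(g-\theta,0)$ would be legal for some $\theta>0$. The answer $u$ of II would satisfy $0<k(u)<g(u)$, contrary to the definition of $g$.

Player 2 uses a mixed move that holds the expectation of $g$ to at most $c_n$. Let $u$ be the next state. If $u$ is the answer to some legal $k$, player 2 extends the position by $u$ and by such a $k$ with $k(u)\le g(u)+\eta2^{-n-1}$. If not, then $g(u)=1$; player 2 sets $c_j=1$ for all $j>n$ and plays arbitrarily from then on.

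Against every strategy of player 1, the process $c_n+\eta2^{-n}$ is a bounded supermartingale. So $c_n$ converges almost surely, and $\mathbb E[\lim c_n]\le c_0+\eta$. On every play $F(x)\le\limsup c_n$, either because II wins or because $c_n$ is eventually 1. Thus $\mathrm{val}_1(F)(s)\le c_0+\eta$ for all $\eta>0$, a contradiction. ∎

**Theorem 3.5.** *Let $d$ be a stable metric on a game structure, let $s,t$ be states, and let $F,F':S^\omega\to[0,1]$ be Borel. Let $a\in\mathbb R$, $b\ge0$, and let $\alpha$ be a rule on $S$ such that*

$$F(x)-F'(y)\le a+b\,d_\alpha(x,y)$$

*for all plays $x$ from $s$ and $y$ from $t$. Then*

$$\mathrm{val}_1(F)(s)-\mathrm{val}_1(F')(t)\le a+b\,d(s,t).$$

*Proof.* Fix $\varepsilon>0$ and take $D$ from Lemma 3.4 for $F$ and $s$. We define a strategy for player 1 from $y_0=t$. Alongside the actual play $y$, it constructs a *shadow* play $x$ with $x_0=s$, where $x_0\cdots x_n$ is a function of $y_0\cdots y_n$. Let $\alpha_n$ be the weights of the rule along $(x,y)$, and write

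$$d_n=d(x_n,y_n),\qquad R_n=1-\sum_{j<n}\alpha_j .$$

In round $n$, the numbers $\alpha_0,\dots,\alpha_n$ and $R_{n+1}$ are known. Put

$$k(u)=D(x_0\cdots x_nu),\qquad\beta=bR_{n+1}.$$

Player 1 plays an optimal mixed move for $\mathrm{Pre}_1(k^\beta)(y_n)$. After seeing $y_{n+1}$, player 1 selects $x_{n+1}$ with

$$k(x_{n+1})-\beta d(x_{n+1},y_{n+1})\ge k^\beta(y_{n+1})-\varepsilon2^{-n-1}. \tag{4}$$

Fix any strategy of player 2, and define

$$W_n=\sum_{j<n}\alpha_jd_j+R_nd_n=\sum_{j\le n}\alpha_jd_j+R_{n+1}d_n,\qquad M_n=D(x_0\cdots x_n)-bW_n .$$

These are functions of $y_0\cdots y_n$, and so they are measurable because $S$ is countable. By (4), Lemma 3.3 and (2), in that order,

$$\begin{aligned}
\mathbb E[M_{n+1}\mid y_0\cdots y_n]+\varepsilon2^{-n-1}
&\ge\mathrm{Pre}_1(k^\beta)(y_n)-b\sum_{j\le n}\alpha_jd_j\\
&\ge\mathrm{Pre}_1(k)(x_n)-\beta d_n-b\sum_{j\le n}\alpha_jd_j\\
&\ge M_n .
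\end{aligned}$$

Thus $M_n-\varepsilon2^{-n}$ is a bounded submartingale. It follows that $M_n$ has an almost sure limit $M_\infty$, and

$$\mathbb E[M_\infty]\ge M_0-\varepsilon\ge\mathrm{val}_1(F)(s)-b\,d(s,t)-2\varepsilon .$$

Since $R_n\to\alpha_\infty$, we have $\limsup_nW_n=d_\alpha(x,y)$. On every play where $M_n$ converges, (3) and the hypothesis give

$$M_\infty+b\,d_\alpha(x,y)=\limsup_nD(x_0\cdots x_n)\le F(x)\le F'(y)+a+b\,d_\alpha(x,y).$$

Hence $F'(y)\ge M_\infty-a$ almost surely. The strategy therefore secures at least $\mathrm{val}_1(F)(s)-a-b\,d(s,t)-2\varepsilon$, and $\varepsilon$ was arbitrary. ∎

**The exact modulus of a payoff.** We can now match the lower bounds of Section 3.1.

**Theorem 3.6.** *Let $f$ be a payoff over $A$ and let $0<r\le1$. Each of the following equals $\Omega_f(r)$.*

1. *The supremum of $\mathrm{val}_1(f)(s)-\mathrm{val}_1(f)(t)$ over all countable game structures over $A$ and states with $[s\preceq_1t]\le r$.*
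2. *The supremum of $|\mathrm{val}_1(f)(s)-\mathrm{val}_1(f)(t)|$ over all countable game structures over $A$ and states with $[s\simeq_gt]\le r$.*
3. *The supremum in item 2 restricted to countable Markov chains.*

*If $f$ is continuous in the product topology, finite Markov chains suffice in item 3.*

*Proof.* Lemma 3.1 shows that the third supremum is at least $\Omega_f(r)$. The third is at most the second. The second is at most the first, because $[\simeq_g]$ is symmetric and $[\preceq_1]\le[\simeq_g]$.

To bound the first, fix a game with $[s\preceq_1t]\le r$, and let $o=(\mathrm{obs}(s),\mathrm{obs}(t))$. Then $\rho(o)\le r$. For a test $P$ with root $o$, let $\mathrm{stop}'(P)$ be the supremum of $\mathbb E_P[\rho_\alpha]$ over rules with $\alpha(o)=0$. On pairs with root $o$, every rule is a mixture of such a rule and the rule that stops at once. Therefore

$$\mathrm{stop}(P)=\max\{\rho(o),\mathrm{stop}'(P)\}.$$

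For $z\ge0$, let $g(z)$ be the supremum of $\mathrm{gain}(P)$ over tests with root $o$ and $\mathrm{stop}'(P)\le z$. Such tests exist, since the traces may agree after the root. The function $g$ is bounded and nondecreasing, and $g(r)\le\Omega_f(r)$. It is concave, because $\mathrm{gain}$ is affine and $\mathrm{stop}'$ is convex in $P$.

As $r>0$, the function $g$ has a supporting line $a+bz$ at $r$, with $b\ge0$. Every test with root $o$ satisfies

$$\mathrm{gain}(P)\le g(\mathrm{stop}'(P))\le a+b\,\mathrm{stop}(P).$$

Take the rule given by Lemma 3.2 and pull it back along $\mathrm{obs}$. Since $p\le[\preceq_1]$, Theorem 3.5 applies with $d=[\preceq_1]$ and $F=F'=f\circ\mathrm{obs}$. It bounds the difference in value by $a+br=g(r)\le\Omega_f(r)$.

Finally, let $f$ be continuous. Given a test $P$, obtain $P_N$ by replacing, in each pair, all letters after position $N$ by the letter at position $N$. Whatever a rule collects under $P_N$ is collected under $P$ by the rule that agrees with it before $N$ and puts all remaining weight at $N$. Thus $\mathrm{stop}(P_N)\le\mathrm{stop}(P)$. By continuity, $\mathrm{gain}(P_N)\to\mathrm{gain}(P)$. The finite case of Lemma 3.1 completes the proof. ∎

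**Theorem 3.7.** *For a payoff $f$ over $A$ and constants $a,b\ge0$, the following are equivalent.*

1. *In every countable game structure over $A$, all states satisfy $\mathrm{val}_1(f)(s)-\mathrm{val}_1(f)(t)\le a+b[s\preceq_1t]$.*
2. *In every countable Markov chain over $A$, all states satisfy $|\mathrm{val}_1(f)(s)-\mathrm{val}_1(f)(t)|\le a+b[s\simeq_gt]$.*
3. *Some rule $\alpha$ satisfies $f(x)-f(y)\le a+b\rho_\alpha(x,y)$ for all $x,y\in A^\omega$.*

*In particular, items 1 and 2 hold with $a=0$ and $b=1$ exactly when $f$ is dominated.*

*Proof.* Item 1 implies item 2 as in the previous proof. Assume item 2. By Lemma 3.1, every test satisfies $\mathrm{gain}(P)\le a+b\,\mathrm{stop}(P)$. Lemma 3.2 provides a rule for each root. Letting the first pair of letters select the rule gives item 3. Item 3 implies item 1 by Theorem 3.5. ∎

With real-valued observations, natural payoffs can fail to be dominated. The largest observation along the trace is an example. The computation in item 1 below is that of the Hill–Kertz inequality [HK83].

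**Corollary 3.8.** *Let $f$ be a payoff over $A$ with $|f(x)-f(y)|\le\sup_n\rho(x_n,y_n)$, and let $0<r\le1$.*

1. *We have $\Omega_f(r)\le r(1+\ln(1/r))$. Equality holds for $f(x)=\sup_nx_n$ over $[0,1]$.*
2. *If $A=\{0,1/N,\dots,1\}^m$, then $\Omega_f(r)\le r(1+\frac12+\dots+\frac1N)$. Equality holds for $m=1$, $f(x)=\sup_nx_n$ and $r=1/N$.*

*In both cases, finite Markov chains suffice for the lower bound.*

*Proof.* Let $\mathrm{stop}(P)\le r$ and put $Z=\sup_n\rho(x_n,y_n)$. Stopping when the distance first exceeds $c$ shows that $P(Z>c)\le r/c$. Hence

$$\mathrm{gain}(P)\le\mathbb E_P[Z]\le\int_0^1\min(1,r/c)\,dc=r(1+\ln(1/r)).$$

In item 2, stopping when the distance first reaches $j/N$ gives $P(Z\ge j/N)\le rN/j$. Summing over $j$ and dividing by $N$ gives the bound.

For the lower bounds, take $r=c_0\le c_1\le\dots\le c_K=1$. Let $y$ be constantly 0 and let $x_0=r$. At step $n<K$, the trace $x$ moves from $c_n$ to $c_{n+1}$ with probability $c_n/c_{n+1}$, and otherwise drops to 0 for ever. It is constant after position $K$.

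This process is a martingale, so $\mathbb E[\alpha_nx_n]=\mathbb E[\alpha_nx_K]$ for every rule and every $n$. Consequently $\mathrm{stop}(P)=\mathbb E[x_K]=r$. The gain is

$$r+\sum_{n=1}^K\frac r{c_n}(c_n-c_{n-1}).$$

For $c_n=r^{1-n/K}$ this equals $r+rK(1-r^{1/K})$, which tends to $r(1+\ln(1/r))$. For $K=N-1$ and $c_n=(n+1)/N$ it equals the bound in item 2. The traces are eventually constant, so Lemma 3.1 gives finite chains. ∎

**Logical characterization.** We prove the two inequalities separately.

**Lemma 3.9.** *Let $\mathcal F$ be a set of dominated modalities. Every closed formula of $q\mu_1^+[\mathcal F]$ denotes a valuation in $C([\preceq_1])$. Every closed formula of $q\mu[\mathcal F]$ denotes a valuation in $C([\simeq_g])$.*

*Proof.* Let $d$ be the relevant metric. We show by structural induction that a formula denotes an element of $C(d)$ whenever its free variables do.

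The set $C(d)$ contains the constants, the observation variables and their negations. It is closed under $\vee,\wedge,\oplus,\ominus$ and $\mathrm{Pre}_1$. If $d$ is symmetric, it is also closed under negation and $\mathrm{Pre}_2$. Fixpoints are reached by transfinite iteration from 0 or 1, and the iterates stay in $C(d)$ because it is closed under suprema and infima.

It remains to treat a modality $f$, with rule $\alpha$, applied to $\ell=(k_1,\dots,k_m)$ where each $k_j\in C(d)$. If $d=[\simeq_g]$, then $\rho(\ell(u),\ell(w))\le d(u,w)$. Pull $\alpha$ back along $\ell$ and apply Theorem 3.5, for either player, with $a=0$ and $b=1$.

If $d=[\preceq_1]$, let $\ell'(u,w)$ have coordinate $\max(k_j(u),k_j(w))$ in each monotone position $j$, and $k_j(u)$ in the other positions. The other positions hold observation variables, so $\rho(\ell'(u,w),\ell(w))\le d(u,w)$. Let $\alpha'$ be the pullback of $\alpha$ along $(u,w)\mapsto(\ell'(u,w),\ell(w))$. For all plays $x,y$,

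$$f(\ell(x))\le f(\ell'(x,y))\le f(\ell(y))+d_{\alpha'}(x,y).$$

Theorem 3.5 gives $\mathrm{val}_1(f\circ\ell)\in C(d)$. ∎

The other inequality uses the construction of [dAMRS08], with a truncation to handle countably many successors. General results of this kind are in [WS22].

**Lemma 3.10.** *Let $L(s,t)$ be the supremum of $\varphi(s)-\varphi(t)$ over the fixpoint-free formulas of $q\mu_1^+$, respectively $q\mu$. Then $L\ge[\preceq_1]$, respectively $L\ge[\simeq_g]$.*

*Proof.* The function $L$ is a metric above $p$, and it is symmetric in the second case. It suffices to show that $L$ is stable.

Fix $k\in C(L)$, states $s,t$ and $\varepsilon\in(0,1)$. Choose a finite set $T$ that has probability at least $1-\varepsilon$ under every pair of moves at $s$ and at $t$. For $u,w\in T$, choose $\varphi$ with $\varphi(u)-\varphi(w)\ge k(u)-k(w)-\varepsilon$. Shifting it by $k(u)-\varphi(u)$ with $\oplus$ or $\ominus$ gives a formula $\varphi_{uw}$ with

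$$\varphi_{uw}(u)=k(u),\qquad\varphi_{uw}(w)\le k(w)+\varepsilon .$$

Then $\psi=\bigvee_{u\in T}\bigwedge_{w\in T}\varphi_{uw}$ satisfies $k\le\psi\le k+\varepsilon$ on $T$. So $\mathrm{pre}_1(\psi)$ is within $2\varepsilon$ of $\mathrm{Pre}_1(k)$ at both $s$ and $t$. Hence $\mathrm{Pre}_1(k)(s)-\mathrm{Pre}_1(k)(t)\le L(s,t)+4\varepsilon$. ∎

**Theorem 3.11.** *Let $\mathcal F$ be a set of modalities.*

1. *If every member of $\mathcal F$ is dominated, then all states $s,t$ of every countable game structure satisfy*

$$[s\preceq_1t]=\sup_{\varphi\in q\mu_1^+[\mathcal F]}\bigl(\varphi(s)-\varphi(t)\bigr),\qquad[s\simeq_gt]=\sup_{\varphi\in q\mu[\mathcal F]}\bigl|\varphi(s)-\varphi(t)\bigr|.$$

2. *If some $f\in\mathcal F$ is not dominated, then both equalities fail on a countable Markov chain with one observation variable for each argument of $f$.*

*Proof.* Item 1 combines Lemmas 3.9 and 3.10. For item 2, let $\varphi=\langle1\rangle f(v_1,\dots,v_m)$, which belongs to both logics. By Theorem 3.7, some chain has states with $\varphi(s)-\varphi(t)>[s\simeq_gt]\ge[s\preceq_1t]$. ∎

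The characterization (1) is the case of item 1 in which $S$ is finite and $\mathcal F$ is empty.

### 3.3. The Kernel

Write $s\preceq_1t$ and $s\simeq_gt$ when the corresponding distance is 0. For these relations, domination is not needed. Given a metric $d$, let $d^0(s,t)$ be 0 if $d(s,t)=0$, and 1 otherwise. This is again a metric.

**Lemma 3.12.** *If $d$ is stable, so is $d^0$.*

*Proof.* Let $k\in C(d^0)$ and $d(s,t)=0$. Given $\varepsilon\in(0,1)$, choose $T$ as in Lemma 3.10. Since $T$ is finite, there is $\beta\ge0$ with $k(u)-k(w)\le\beta d(u,w)$ for all $u,w\in T$. Let $g$ equal $k$ on $T$ and 0 elsewhere. Then $g^\beta$, formed with respect to $d$, also equals $k$ on $T$. By Lemma 3.3,

$$\mathrm{Pre}_1(k)(s)-\varepsilon\le\mathrm{Pre}_1(g)(s)\le\mathrm{Pre}_1(g^\beta)(t)\le\mathrm{Pre}_1(k)(t)+\varepsilon .$$

Letting $\varepsilon\to0$ shows that $\mathrm{Pre}_1(k)\in C(d^0)$. ∎

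**Theorem 3.13.** *Let $\mathcal B$ be the set of all modalities, dominated or not. In every countable game structure:*

1. *$s\preceq_1t$ if and only if $\varphi(s)\le\varphi(t)$ for all closed $\varphi\in q\mu_1^+[\mathcal B]$;*
2. *$s\simeq_gt$ if and only if $\varphi(s)=\varphi(t)$ for all closed $\varphi\in q\mu[\mathcal B]$.*

*In particular, bisimilar states have the same value for every Borel payoff of the observed trace.*

*Proof.* The implications from right to left follow from Lemma 3.10. For the converse, let $d$ be the relevant metric and repeat the induction of Lemma 3.9 with $d^0$, which is stable and lies above $p$.

Only the case of a modality changes. Let $\alpha$ stop at the first $n$ with $d^0(x_n,y_n)=1$. If there is such an $n$, then $d^0_\alpha(x,y)=1$. If there is none, then $f(\ell(x))\le f(\ell(y))$: in item 2 the two labelled traces are equal, and in item 1 the second is obtained from the first by raising monotone coordinates. In all cases,

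$$f(\ell(x))-f(\ell(y))\le d^0_\alpha(x,y).$$

Theorem 3.5 then shows that the formula denotes an element of $C(d^0)$. ∎

## 4. Discussion

The extended calculus cannot be approximated uniformly by $q\mu$, even on two-state chains. Consider the chain that emits independent bits of bias $q$. The value of a $q\mu$ formula is first-order definable from $q$ over the real field. The set of $q$ where it exceeds $1/2$ is therefore a finite union of intervals and points. The goal "the frequency of ones exists and is rational" is dominated, and its value is 1 for rational $q$ and 0 otherwise.

Several ingredients of our proofs come from earlier work.

- Compactness of randomized stopping times goes back to Baxter and Chacon [BC77]. Lemma 3.2 is in the spirit of the pathwise martingale inequalities of Beiglböck and Nutz [BN14].
- The envelope $k^\beta$ is the usual Lipschitz regularization, used for behavioural metrics in [WS22]. The shadow play resembles the control with a guide of Krasovskii and Subbotin [KS88].
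- The gap between an expected supremum and its fixpoint counterpart was studied in [dAFH+05]. Without probabilities, branching distances do bound supremum-norm trace distances [dAFS09].
- For winning sets over Boolean observations in finite games, another route to the upper bound is to combine (1) with the approximation of Borel winning sets by closed ones [Mar98].

The contributions here are the transfer of certificates in Theorem 3.5 and the exact characterizations that follow from it.

One might hope to avoid Borel determinacy by translating strategies between bisimilar states in a way that preserves the possible trace distributions. Such a translation would apply to every universally measurable goal, that is, to every set measurable for the completion of each Borel probability measure. The next theorem shows that our results do not extend that far. Its game is a recurrent version of the example used in [dAMRS08] to refute reciprocity of the a posteriori bisimulation metric.

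**Theorem 4.1.** *Assume the continuum hypothesis. There are a four-state game structure with one Boolean observation, states $s_0\simeq_gt_0$, and a universally measurable set of traces whose sup-inf value for player 1 is 1 at $s_0$ and 0 at $t_0$.*

*Proof.* The states are $s_0,s_1,t_0,t_1$, and the observation is the index. From either $s_j$, player 2 chooses whether $s_1$ is entered with probability $1/3$ or $2/3$; otherwise the next state is $s_0$. From either $t_j$, player 1 chooses a row and player 2 a column of

$$\begin{pmatrix}1/9&5/9&1/3&2/3\\4/9&8/9&1/3&2/3\end{pmatrix}.$$

The entry is the probability of entering $t_1$; otherwise the next state is $t_0$.

This matrix has value $1/3$ when the row player maximizes, and $2/3$ when the row player minimizes. At all four states, $\mathrm{Pre}_1(k)$ is thus two thirds of the smaller value of $k$ at the two successors plus one third of the larger. The metric that is 0 for equal indices and 1 otherwise is therefore stable, and $s_0\simeq_gt_0$.

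Identify plays from $s_0$ or $t_0$ with their traces $z\in\{0,1\}^\omega$, where $z_0=0$. The almost sure statements below follow from the strong law for bounded martingale differences.

For a strategy $\sigma$ of player 1 from $t_0$, define a guess $g_n$ for the bit $z_n$. It is 0 if $\sigma$ gives the first row probability at least $1/2$ after $z_0\cdots z_{n-1}$, and 1 otherwise. Let $N_\sigma$ be the Borel set of traces on which $z_n=g_n$ has lower frequency at least $13/18$. From $s_0$, each guess is correct with conditional probability at most $2/3$, so $N_\sigma$ is null under every strategy of player 2. From $t_0$, player 2 can make a guess correct with conditional probability at least $13/18$, by choosing column $g_n+1$.

Fix disjoint infinite sets $T_1,T_2,\dots$ of positive integers whose union has density 0. For a Borel probability measure $\lambda$ on traces, let $\lambda_n$ be the conditional probability of $z_n=1$ given the earlier bits, taken to be $1/2$ where undefined. Let $\theta_n=1$ if $\lambda_n\le1/2$, and $\theta_n=-1$ otherwise. Let $B_\lambda$ be the Borel set of traces on which, for each $i$, the averages of $\theta_n(z_n-\lambda_n)$ along $T_i$ tend to 0. Then $\lambda(B_\lambda)=1$.

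Given $\sigma$ and countably many measures $\lambda^1,\lambda^2,\dots$, player 2 can force the trace from $t_0$ into $N_\sigma\setminus\bigcup_iB_{\lambda^i}$ almost surely. Outside $\bigcup_iT_i$, player 2 chooses column $g_n+1$. At $n\in T_i$, player 2 chooses column 4 if $\lambda^i_n\le1/2$ and column 3 otherwise. The corresponding term in the definition of $B_{\lambda^i}$ then has conditional mean at least $1/6$.

By the continuum hypothesis, we can enumerate all strategies as $(\sigma_\xi)_{\xi<\omega_1}$ and all Borel probability measures as $(\lambda^\xi)_{\xi<\omega_1}$. Put

$$L=\bigcup_{\xi<\omega_1}\Bigl(N_{\sigma_\xi}\setminus\bigcup_{\eta\le\xi}B_{\lambda^\eta}\Bigr).$$

Only the countably many terms with $\xi<\eta$ can meet $B_{\lambda^\eta}$. Hence $L\cap B_{\lambda^\eta}$ is Borel for every $\eta$, and $L$ is universally measurable. If $\lambda^\eta$ is a trace distribution from $s_0$, these terms are all null, so $L$ is null. From $t_0$, player 2 can answer each $\sigma_\xi$ so that $L$ has probability 1. The complement of $L$ is the required set. ∎

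## 5. Conclusions

On countable concurrent games with finite move sets, the game metrics are characterized by the quantitative μ-calculus extended with all dominated Borel payoffs, and no further Borel payoff can be added. For every Borel payoff, the worst-case loss in value within a positive distance is given by an optimal stopping problem and is the same as for countable Markov chains. Bisimilar states agree on all Borel payoffs.

The upper bounds apply in particular to finite games. The matching lower bounds use finite chains for continuous payoffs and for the payoffs of Corollary 3.8 that attain its bounds, but countable chains in general. We leave open the exact modulus of an arbitrary discontinuous payoff when only finite games are allowed.
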